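# On Learning Causal Structures with Hidden Confounders: Faithfulness Is Not Mandatory

Claude

*Autonomous unpublished manuscript*

**Abstract.** No method learns the Markov equivalence class of every causal Bayesian network from non-experimental data. Lin and Zhang (2020) proved that a method with the best achievable mode of convergence must nevertheless succeed on every *faithful* network, which justifies standard practice without assuming faithfulness. Their theorem assumes that there are no hidden confounders. We prove that it is false without that assumption. The same mode of convergence remains achievable, but some method that achieves it converges to a false hypothesis on a faithful network with a strictly positive observed distribution. It concludes that one variable causes another when the two are merely confounded. Demanding faster convergence does not exclude this method. The proof has two ingredients. First, a graph that entails fewer independences than the true graph can have a model that only touches the true model. Second, the unfaithful networks can form walls that confine a given distribution to an arbitrarily small neighborhood.

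## 1 Introduction

Suppose that we observe some of the variables of a causal system, cannot experiment on it, and want to learn its structure up to Markov equivalence. Inequivalent structures can produce the same distribution, so every learning method fails somewhere. The standard methods put their failures among the *unfaithful* networks, whose distributions have more independences than their graphs entail (Spirtes, Glymour, and Scheines, 2000). Why should the failures go there?

Lin and Zhang (2020) gave an answer that does not assume the truth to be faithful. They ask a method to converge to the truth

- $(a)$ almost everywhere,
- $(b)$ on a maximal domain, and
- $(c)$ locally uniformly.

For categorical variables, they show that these demands can be met together, and that any method meeting them succeeds on all faithful networks.

Their argument assumes that every common cause of the observed variables is itself observed. With non-experimental data, that is usually the assumption most in doubt, and faithfulness is what lets algorithms such as FCI tell causation from confounding. So the question that matters in practice is this: *when hidden confounders are allowed, does the best achievable mode of convergence still force success on faithful networks?*

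This paper answers in the negative. With hidden confounders allowed:

- Some method achieves $(a)$+$(b)$+$(c)$ and succeeds on every faithful network.
- For a suitable set of variables, another method achieves $(a)$+$(b)$+$(c)$ and infers a nonexistent causal relation from a faithful, strictly positive distribution.

The closest work after Lin and Zhang is by Boeken, Forré, and Mooij (2026). They show that faithful networks are open and dense under very general conditions, hidden variables included. That makes the standard practice safe almost everywhere, but does not say whether it is required. Teh, Sadeghi, and Soo (2024) derive necessary conditions for constraint-based learning, where only independences are used. Our counterexample exploits the further *inequality* constraints that hidden variables impose (Wood and Spekkens, 2015; Evans, 2023). Ansanelli, Wolfe, and Spekkens (2025) study inclusions between the resulting models. A failure of inclusion is not enough for our purpose, as section 4 explains.

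Sections 2 and 3 give the definitions. Section 4 states the main result and section 5 strengthens it. Section 6 presents the central example and proves the lemma about it. The remaining proofs are in the appendices. Defined terms appear in **boldface**.

## 2 Review of Standard Definitions

Let $\mathcal V$ be a finite set of observed variables, each with finitely many values and at least two. A **causal graph** on $\mathcal V$ is a directed acyclic graph on $\mathcal V$ together with some **hidden** variables. We take the hidden variables to be parentless, with distinct sets of at least two children, so there are finitely many graphs.

This loses no generality. Any acyclic graph with unobserved vertices reduces to this form without losing an observable distribution, and without changing the d-separations or ancestral relations among observed variables (Evans, 2016). In particular, a graph can be **projected** onto a subset of $\mathcal V$ by declaring the other variables hidden.

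A **network** on a graph $K$ gives each hidden variable a finite range and each variable a conditional probability table. The **model** $M(K)$ is the set of distributions on $\mathcal V$ generated by networks on $K$. It is compact, because the hidden ranges can be bounded in terms of $\mathcal V$ (Rosset, Gisin, and Wolfe, 2018). A **causal state** is a pair $(K,P)$ with $P\in M(K)$.

Let $\mathcal I(K)$ be the set of conditional independence statements about $\mathcal V$ that hold in $K$ by d-separation. We also use the equivalent criterion of separation in the moral graph of an ancestral set (Lauritzen, 1996). Let $\mathcal I(P)$ be the set of statements true of $P$. Every state has $\mathcal I(K)\subseteq\mathcal I(P)$, and the state is **faithful** if equality holds. Each statement outside $\mathcal I(K)$ fails in some network on $K$ whose variables are all binary (Meek, 1995; see also Boeken et al., 2026, lemma 2).

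A **Markov equivalence hypothesis** says that the true graph $K$ has $\mathcal I(K)=h$. We identify the hypothesis with the set $h$, and consider only sets that arise from graphs. The distributions compatible with $h$ form the compact set
$$M_h=\bigcup\{M(K):\mathcal I(K)=h\}.$$
A **learning method** maps each finite sample to a hypothesis. In state $(K,P)$, the sample is drawn IID from $P$.

## 3 Key Definitions: Modes of Convergence

The following definitions are those of Lin and Zhang. The state space is the disjoint union of the models $M(K)$, each with the total variation distance. So a small neighborhood of a state keeps the graph fixed and perturbs the distribution.

A method **converges to $h$** at $P$ if the probability that it outputs $h$ tends to $1$. Its **domain** is the set of states $(K,P)$ in which it converges to the truth, $\mathcal I(K)$. The method converges to the truth

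- $(a)$ **almost everywhere** if the complement of its domain is nowhere dense;
- $(b)$ **on a maximal domain** if no method has a strictly larger domain;
- $(c)$ **with adherent local uniformity** if each state in its domain has a neighborhood on which the error probability tends to $0$ uniformly.

Call a method **optimal** if it achieves all three. With two or more variables, convergence in every state is impossible, since the uniform distribution belongs to every model.

## 4 Main Result & Discussion

**Theorem 1.** *Consider the problem of learning the true Markov equivalence hypothesis, with all causal states on $\mathcal V$ allowed.*

1. *For every $\mathcal V$, some optimal method converges to the truth in all faithful states.*
2. *For some $\mathcal V$, there are an optimal method and a faithful state $(K,P)$, with $P$ strictly positive, in which that method converges to a false hypothesis $h$. Moreover, there are variables $X,Y$ such that neither is an ancestor of the other in $K$, while $Y$ is an ancestor of $X$ in every graph of which $h$ is true.*

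So the standard practice remains permissible but is no longer required. The method of clause 2 also succeeds in an unfaithful state that shares its distribution with a faithful one. Thus both parts of the third clause of Lin and Zhang's main theorem fail.

To see what a counterexample has to overcome, recall their argument. Without hidden variables,
$$\mathcal I(K')\subsetneq\mathcal I(K)\quad\text{implies}\quad M(K)\subseteq M(K').$$
Suppose a method prefers the rival $K'$ at some $P\in M(K)$. By $(c)$, it prefers $K'$ throughout a neighborhood of $P$ in $M(K')$. It then fails on an open part of $M(K)$, against $(a)$.

This argument needs much less than inclusion. It works whenever $M(K')$ contains open parts of $M(K)$ arbitrarily close to $P$. Our first task is therefore to find a rival whose model contains $P$ but, near $P$, meets the true model in a nowhere dense set. The *tangency lemma* of section 6 supplies one on nine variables.

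The second task comes from $(b)$. An optimal method has to settle on some hypothesis at every distribution, and $(c)$ makes each choice spread to nearby distributions. So a preference for the rival can spread along the intersection of the two models until it reaches a place where the intersection is thick.

We stop the spread by adding observed variables downstream. The *confinement lemma* of appendix A shows that the signs of their pairwise correlations can hold the original distribution in as small a neighborhood as we like. To leave that neighborhood, some correlation must pass through zero. At that point a third hypothesis becomes available, and the method can switch to it.

The confinement lemma also says something about graphs without hidden variables. Uhler et al. (2013) showed that the nearly unfaithful distributions can occupy a large volume. Here we find that the exactly unfaithful ones can cut the faithful ones into components on which a chosen marginal distribution is almost constant. The idea of enforcing numerical relations by sign patterns comes from Mnëv (1988).

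## 5 Main Result Strengthened

One might hope to restore the requirement by asking for good rates of convergence, or by excluding distributions with zeros. Neither works.

**Theorem 2.**

1. *Let $r_n\ge 0$ satisfy $r_n/n\to0$. The method in clause 2 of theorem 1 can be chosen so that each state in its domain has a neighborhood on which the error probability is at most $e^{-r_n}$ for all large $n$.*
2. *No method achieving $(a)$ has exponentially decaying error in a state whose distribution is strictly positive and whose graph entails a nontrivial independence.*
3. *Theorem 1 remains true if the state space is restricted to strictly positive observed distributions.*
4. *In a faithful state $(K,P)$, every optimal method converges to some $h\subseteq\mathcal I(K)$. If $h$ is false, then $P$ lies on the boundary of $M_h\cap M(K)$ in $M(K)$, and every graph of which $h$ is true has hidden variables.*

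Clause 4 says what is left of the original argument. All optimal methods are correct on one common open dense set of states. They can disagree about faithful states only on a negligible set. But the unfaithful states are negligible too, and the purpose of the argument was to decide *which* negligible set to give up.

## 6 Proof of an Important Lemma

### 6.1 The Graphs

There are nine variables, in three **wings**:
$$(U,A,D),\qquad(U',A',D'),\qquad(W,Y,X).$$
Call $U,U',W$ the **settings**. Each of the three graphs below has the arrows $U\to A$, $U\to D$, $A\to D$, their primed copies, and $W\to Y$, $W\to X$.

| Graph | Further arrow | Children of the hidden variables |
|---|---|---|
| $G$ (the truth) | none | $\{A,A'\}$, $\{X,Y,D,D'\}$ |
| $R$ (the rival) | $Y\to X$ | $\{A,A',Y\}$, $\{Y,D,D'\}$, $\{X,D,D'\}$ |
| $R_0$ | $Y\to X$ | $\{A,A'\}$, $\{Y,D,D'\}$, $\{X,D,D'\}$ |

We have $\mathcal I(R)\subseteq\mathcal I(R_0)=\mathcal I(G)$. The inclusion holds because $R_0$ is a subgraph of $R$. For the equality, take the moral graph of an ancestral set and eliminate its hidden vertices. In both $G$ and $R_0$, the members of $\{X,Y,D,D'\}$ that are present form one clique together with their observed parents, and all other edges agree. In $R_0$, the presence of $X$ brings in $Y$, but $Y$ lies only in that clique and creates no new connection.

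The graph $G$, unlike $R$, entails
$$(Y,D)\perp\!\!\!\perp(U',A')\mid(U,A,W),\qquad (Y,D')\perp\!\!\!\perp(U,A)\mid(U',A',W).\tag{1}$$
In $R$, the variable $Y$ has information about $A$ and $A'$. In exchange, it cannot share a hidden parent with $X$: the edge $Y\to X$ is visible in the sense of Zhang (2008). We now build a distribution that can be generated from either resource.

### 6.2 One Distribution with Two Explanations

Let $T=\{\pm1\}^4$ and $\Lambda=\{\pm e_1,\dots,\pm e_4\}\subset\mathbb R^4$. Call $\tau\in T$ even or odd according to its number of minus signs. Let $\mathcal U$ and $\mathcal U'$ consist of the even and the odd vectors, respectively, whose first coordinate is $+1$. Each is an orthogonal basis, so
$$\sum_{u\in\mathcal U}uu^{\mathsf T}=\sum_{u'\in\mathcal U'}u'u'^{\mathsf T}=4I.\tag{2}$$
Let $\Gamma$ be the group of signed permutation matrices. It is transitive on the pairs $(e,\tau)\in\Lambda\times T$ with $\langle e,\tau\rangle=1$.

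For $m=(\pi,\nu)\in\{\text{even},\text{odd}\}\times\Lambda$, put $\chi(m,\tau)=1$ if $\tau$ has parity $\pi$ and $\langle\nu,\tau\rangle=1$, and put $\chi(m,\tau)=0$ otherwise. For each $\tau$, a quarter of the values of $m$ give $1$.

The settings $U,U',W$ have the **ordinary** values $\mathcal U$, $\mathcal U'$, and $\{0,1\}$. Each also has two **spare** values, used only in appendix B to obtain faithfulness. The other ranges are
$$A,A'\in\{\pm1\},\qquad D,D'\in T\cup\{0\},\qquad Y\in\Gamma,\qquad X\in\{\text{even},\text{odd}\}\times\Lambda.$$

Define $P_0$ by the following network on $R$. The settings are uniform on their ordinary values. The hidden variables, in the order of the table, are $\lambda\in\Lambda$, $\rho\in\Gamma$, and $\mu=(\pi,\nu)$, all uniform.

- $A=\langle\lambda,U\rangle$ and $D=\chi(\mu,\tau)\,\rho\tau$, where $\tau=AU$. The primed wing works in the same way, with $\tau'=A'U'$.
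- If $W=0$, then $Y=\rho$ and $X=\mu$.
- If $W=1$, then $Y$ is uniform subject to $Ye_1=\rho\lambda$, and $X$ is fresh uniform noise.

Replacing $\rho\lambda$ by $\rho\nu$ in the last line gives a network on $G$, with hidden variables $\lambda$ and $(\rho,\mu)$.

*That network generates the same distribution.* Condition on the settings, $\lambda$, and $\mu$. If $\chi(\mu,\tau)=1$, then $D'=0$ and $\langle\lambda,\tau\rangle=\langle\nu,\tau\rangle=1$. By transitivity, $(\rho\lambda,\rho\tau)$ and $(\rho\nu,\rho\tau)$ have the same law. The case $\chi(\mu,\tau')=1$ is symmetric. In the remaining case $D=D'=0$, and both $\rho\lambda$ and $\rho\nu$ are uniform.

### 6.3 The Lemma

Whenever the conditional expectations are defined, put
$$s(Q)=2-\frac18\sum_{u\in\mathcal U,\,u'\in\mathcal U'}\langle u,u'\rangle\,\mathbb E_Q[AA'\mid u,u'].$$
Since $\langle u,u'\rangle=\pm2$ and $\mathbb E_{P_0}[AA'\mid u,u']=\langle u,u'\rangle/4$, we have $s(P_0)=0$. The uniform distribution has $s=2$.

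**Lemma 3 (The Tangency Lemma).** *There is an open neighborhood $O$ of $P_0$ such that every $Q\in O\cap M(R)$ satisfying (1) has $s(Q)=0$.*

The quantity $s$ is the slack in a Bell inequality. The lemma says that, near $P_0$, the rival can conceal its extra edge only while that inequality is tight. Bancal et al. (2012) use a related idea, that a hidden influence cannot always stay hidden.

*Proof.* Suppose not. Then there are $Q_n\to P_0$ in $M(R)$ that satisfy (1) and have $s(Q_n)\ne0$. For each $n$, take any network on $R$ that generates $Q_n$. Call its hidden variables $\lambda,\rho,\mu$; their ranges are now arbitrary. Absorb the private randomness of $A,A',Y$ into $\lambda$, and that of $X,D,D'$ into $\mu$. The mechanisms become functions
$$A_u(\lambda),\quad A'_{u'}(\lambda),\quad Y_w(\lambda,\rho),\quad X_{w,y}(\mu),\quad D_\tau(\rho,\mu).$$
Here $D_\tau$ is the response of $D$ to $(u,a)$ when $\tau=au$ is even, and the response of $D'$ to $(u',a')$ when $\tau=a'u'$ is odd. We suppress the index $n$.

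**Step 1: the law of the responses of $A$ and $A'$.** Put
$$\alpha=\tfrac14\sum_uA_u\,u,\qquad\alpha'=\tfrac14\sum_{u'}A'_{u'}\,u'.$$
These are unit vectors with $\langle\alpha,u\rangle=A_u$ and $\langle\alpha',u'\rangle=A'_{u'}$, and
$$s(Q_n)=\mathbb E\|\alpha-\alpha'\|^2.$$
They take finitely many values, so $\mathbb P(\alpha=\alpha')\to1$.

If $\alpha=\alpha'$, then $\langle\alpha,\tau\rangle^2=1$ for all $\tau\in T$. This forces $\alpha_i\alpha_j=0$ for $i\ne j$, so $\alpha\in\Lambda$. The moments $\mathbb E\alpha$ and $\mathbb E\,\alpha\alpha'^{\mathsf T}$ are determined by $Q_n$ and tend to their values under $P_0$, which are $0$ and $I/4$. Hence
$$\mathbb P(\alpha=\alpha'=e)\to\tfrac18\quad\text{for each }e\in\Lambda.$$

**Step 2: the mean of $D_\tau$ is nearly linear in $\tau$.** Put $d_\tau(\rho)=\mathbb E[D_\tau\mid\rho]$. For each $e\in\Lambda$, draw $\lambda_e$ from the law of $\lambda$ given $\alpha=\alpha'=e$, independently of everything else. Let $g_e=Y_0(\lambda_e,\rho)\in\Gamma$.

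Under $P_0$, given $W=0$, we have $D=\chi(X,AU)\,Y(AU)$, and likewise for $D'$. Under $Q_n$ these identities hold with probability tending to $1$. By step 1, they still do after conditioning on $\alpha=\alpha'=e$. So, whenever $\langle e,\tau\rangle=1$,
$$\mathbb P\big(D_\tau=\chi(X_{0,g_e},\tau)\,g_e\tau\big)\to1.$$
The variable $\mu$ is independent of $(\lambda_e,\rho)$. For each $y$, the law of $X_{0,y}(\mu)$ is $Q_n(X\mid W=0,Y=y)$, which tends to the uniform law. Averaging over $\mu$ gives
$$\mathbb E\big\|d_\tau(\rho)-\tfrac14g_e\tau\big\|\to0\quad\text{whenever }\langle e,\tau\rangle=1.\tag{3}$$

The vectors $g_e\tau$ lie in the finite set $T$. So, with probability tending to $1$, we have $g_e\tau=g_{e'}\tau$ whenever $\langle e,\tau\rangle=\langle e',\tau\rangle=1$.

On that event all the $g_e$ coincide. Indeed, for orthogonal $e,e'$, those $\tau$ span the hyperplane $(e-e')^\perp$. So $g_e^{-1}g_{e'}$ is either the identity or the reflection in that hyperplane. For three mutually orthogonal members of $\Lambda$, the three such maps, taken cyclically, multiply to the identity. By determinants, an even number of them are reflections. Two different reflections do not cancel, so none is a reflection. Thus $g_e=g_{e'}$ for orthogonal $e,e'$, and therefore for all $e,e'$.

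Every $\tau$ has $\langle e,\tau\rangle=1$ for some $e$. With $\bar g(\rho)=\mathbb E[g_{e_1}\mid\rho]$, statement (3) and Jensen's inequality now give
$$\mathbb E\big\|d_\tau(\rho)-\tfrac14\bar g(\rho)\tau\big\|\to0\quad\text{for all }\tau\in T.\tag{4}$$

**Step 3: a bound for every value of $\lambda$.** Define
$$\kappa_\tau(\lambda)=\mathbb E\big[\langle Y_1e_1,D_\tau\rangle\mid\lambda\big],\qquad\theta(\lambda)=\tfrac14\,\mathbb E\big[\bar g(\rho)^{\mathsf T}Y_1e_1\mid\lambda\big].$$
The unit vector $Y_1e_1$ does not depend on $\mu$, and $\rho$ is independent of $\lambda$. So (4) implies
$$\kappa_\tau(\lambda)=\langle\theta(\lambda),\tau\rangle+o(1).\tag{5}$$
The error is uniform over all values of $\lambda$, however improbable.

**Step 4: the contradiction.** For even $\tau=au$, let
$$\bar\kappa_\tau=\mathbb E_{Q_n}\big[\langle Ye_1,D\rangle\mid U=u,A=a,W=1\big].$$
Define $\bar\kappa_\tau$ symmetrically for odd $\tau$. Under $P_0$ these expectations equal $1/4$, so $\bar\kappa_\tau\to1/4$. Put
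$$\ell_\tau=\begin{cases}\mathbf 1\{\langle\alpha,\tau\rangle=1\}\,\langle\alpha-\alpha',\tau\rangle&\text{for even }\tau,\\ \mathbf 1\{\langle\alpha',\tau\rangle=1\}\,\langle\alpha'-\alpha,\tau\rangle&\text{for odd }\tau.\end{cases}$$

For even $\tau=au$, the first statement in (1) gives
$$\mathbb E\big[\mathbf 1\{A_u=a,\,A'_{u'}=a'\}\,(\kappa_\tau-\bar\kappa_\tau)\big]=0\quad\text{for all }u',a'.$$
Now $\ell_\tau=\mathbf 1\{A_u=a\}(1-\langle\alpha',\tau\rangle)$ is a linear combination of these indicators. Hence $\mathbb E[\ell_\tau(\kappa_\tau-\bar\kappa_\tau)]=0$. The second statement in (1) gives the same for odd $\tau$.

By (2) and the definitions of $\alpha$ and $\alpha'$,
$$\sum_\tau\ell_\tau\,\tau=4(\alpha-\alpha')+4(\alpha'-\alpha)=0,$$
$$\sum_\tau\ell_\tau=4\langle\alpha-\alpha',\alpha\rangle+4\langle\alpha'-\alpha,\alpha'\rangle=4\|\alpha-\alpha'\|^2.$$
Also $|\ell_\tau|\le c\|\alpha-\alpha'\|^2$ for an absolute constant $c$, because $(\alpha,\alpha')$ takes finitely many values and $\ell_\tau=0$ when $\alpha=\alpha'$. Summing over $\tau$ and using (5),
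$$0=\sum_\tau\mathbb E\big[\ell_\tau(\kappa_\tau-\bar\kappa_\tau)\big]=-(1+o(1))\,s(Q_n).$$
So $s(Q_n)=0$ for large $n$, a contradiction. ∎

## 7 Closing: Some Possibilities for Future Research

The convergence argument for faithfulness depends on the absence of hidden confounders. Anyone who wants the standard practice to be mandatory in their presence needs a further desideratum, and theorem 2 rules out two natural candidates.

The counterexample has two limitations. Its number of variables is finite, but it comes from a compactness argument and we have no useful bound on it. Also, although the observed distribution is strictly positive, some of the true mechanisms are deterministic given their hidden parents. This paper does not determine the smallest counterexample, or whether that hidden determinism can be avoided.

## Appendix A. Proof of the Confinement Lemma

### A.1 Geometric Preliminaries

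The next lemma is a variant of Uhlhorn's (1963) theorem on maps that preserve orthogonality. Its proof uses Gleason's (1957) harmonic analysis of frame functions.

**Lemma 4.** *Let $Z\subseteq S^2\times S^2$ be closed and project onto the first factor. Suppose that $\langle x,y\rangle\langle u,v\rangle\ge0$ for all $(x,u),(y,v)\in Z$. Then $Z$ is the graph of an orthogonal map.*

*Proof.* Choose a Borel map $\varphi$ with $(x,\varphi x)\in Z$ for all $x$. Almost every $y$ is a point of approximate continuity of $\varphi$. Fix such a $y$ and any $x\perp y$. Each of the two open hemispheres bounded by $x^\perp$ has density $1/2$ at $y$, so it contains points $y'\to y$ with $\varphi y'\to\varphi y$. The hypothesis then gives $\langle\varphi x,\varphi y\rangle=0$.

Thus $\varphi$ maps almost every orthonormal frame $(x,y,z)$ to an orthonormal frame. With $\Phi(x)=(\varphi x)(\varphi x)^{\mathsf T}$, this says that $\Phi(x)+\Phi(y)+\Phi(z)=I$. Averaging over the frames with a given $x$ yields
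$$\Phi+2\mathcal F\Phi=I\quad\text{almost everywhere},$$
where $\mathcal F$ averages over the great circle $x^\perp$.

The operator $\mathcal F$ multiplies spherical harmonics of degree $l$ by the value at $0$ of the $l$th Legendre polynomial (Groemer, 1996). That value is $0$ for odd $l$, is $-1/2$ for $l=2$, and has modulus at most $3/8$ for even $l\ge4$. So only degrees $0$ and $2$ occur in $\Phi$. Hence $\Phi$ agrees, on a set $E$ of full measure, with a matrix $\tilde\Phi$ of quadratic forms.

By continuity, each $\tilde\Phi(x)$ is an orthogonal projection of rank one, and $\tilde\Phi(x)\tilde\Phi(y)=0$ when $x\perp y$. For fixed $x$, the quadratic form $y\mapsto\operatorname{tr}\tilde\Phi(x)\tilde\Phi(y)$ is nonnegative, vanishes on $x^\perp$, and equals $1$ at $x$. So it is $\langle x,y\rangle^2$. Together with the sign condition, this gives $\langle\varphi x,\varphi y\rangle=\langle x,y\rangle$ on $E$. Thus $\varphi$ agrees on $E$ with an orthogonal map $L$.

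Finally, if $(x,u)\in Z$, then $\langle x,y\rangle\langle L^{-1}u,y\rangle\ge0$ for almost every $y$. This forces $u=Lx$. ∎

### A.2 Construction of the Walls

Suppose that new binary variables, with values $0$ and $1$, are added in some order, each with specified parents. An **extension** is a distribution obtained from any distribution of the old variables and any tables for the new ones.

**Lemma 5.** *Let binary variables $S_1,S_2$ have a strictly positive joint law with correlation $r\ne0$, and let $\delta>0$. There are binary variables $S_3,\dots,S_N$, each with parents $S_1,S_2$, and an extension of that law, with the following properties. All covariances between two of $S_1,\dots,S_N$ are nonzero. In any extension whose covariances have the same signs, the correlation of $S_1$ and $S_2$ is within $\delta$ of $r$.*

*Proof.* Under the given law, the centered functions of $(S_1,S_2)$ form a three-dimensional Euclidean space. Let $x_1,x_2$ be the standardized versions of $S_1,S_2$. Continue them to a dense sequence $(x_k)$ of unit vectors, no two of which are orthogonal. For $k\ge3$, give $S_k$ the table
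$$\mathbb P(S_k=1\mid S_1,S_2)=\tfrac12+\varepsilon x_k,$$
with $\varepsilon>0$ small. Then $\operatorname{Cov}(S_k,S_l)$ has the sign of $\langle x_k,x_l\rangle$.

Suppose that no $N$ works. For each $N$, take an extension with the same signs in which the correlation differs from $r$ by more than $\delta$. In it, the centered functions of $(S_1,S_2)$ form a space of dimension at most three, which we embed isometrically in $\mathbb R^3$. Let $u_k^N$ be the standardized version of $\mathbb E[S_k\mid S_1,S_2]$. The $S_k$ are independent given $(S_1,S_2)$, so $\langle u_k^N,u_l^N\rangle$ has the sign of $\langle x_k,x_l\rangle$.

Pass to a subsequence along which $u_k^N\to u_k$ for every $k$. Lemma 4 applies to the closure of $\{(x_k,u_k)\}$ and gives $\langle u_1,u_2\rangle=r$, a contradiction. ∎

**Lemma 6 (The Confinement Lemma).** *Let $P_1$ be a strictly positive distribution of categorical variables with at least three joint values, and let $O$ be a neighborhood of $P_1$. One can add two finite layers of binary variables, and list some pairs of them, so that the following hold.*

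1. *Each variable of the first layer has all the old variables as parents. Each variable of the second has two parents, both in the first.*
2. *Let $\mathcal E$ be the space of extensions in which every listed pair has nonzero covariance. Some set $C$ is both open and closed in $\mathcal E$, contains an extension of $P_1$, and contains only extensions of members of $O$.*

*Proof.* The first layer has a variable $J_\omega$ for each joint value $\omega$ of the old variables. Its extensions have parameters $\xi=(p,k)$, where $p$ is the old distribution and $k_\omega(x)=\mathbb P(J_\omega=1\mid x)$.

Let $\xi^*$ have $p=P_1$ and $k_\omega(x)=\mathbf 1\{x=\omega\}$. Take a closed ball $B$ about $\xi^*$ in the parameter set, small enough that throughout $B$ the distribution $p$ is positive and in $O$, and $|k_\omega(x)-\mathbf 1\{x=\omega\}|<1/2$. The correlation matrix of the $J_\omega$ is defined and continuous on $B$.

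No other point of $B$ has the correlation matrix of $\xi^*$. To see this, note that $\sum_\omega J_\omega=1$ at $\xi^*$. So, at any point with that matrix, some sum $\sum_\omega c_\omega J_\omega$ with all $c_\omega\ne0$ is constant. Its conditional variance given $x$ is
$$\sum_\omega c_\omega^2\,k_\omega(x)\big(1-k_\omega(x)\big)=0.$$
Hence $k_\omega(x)=\mathbf 1\{x=\omega\}$. The correlations are then $-t_\omega t_{\omega'}$, where $t_\omega=\sqrt{p(\omega)/(1-p(\omega))}$. With at least three indices, these products determine $p$.

By compactness, there is $\delta>0$ such that, at each point of the boundary sphere of $B$, some correlation differs from its value at $\xi^*$ by more than $2\delta$. Choose $\xi_1=(P_1,k)$ in the open ball, with $0<k_\omega(x)<1$, whose correlations are nonzero and within $\delta$ of those of $\xi^*$. Apply lemma 5 to each pair $(J_\omega,J_{\omega'})$ under $\xi_1$. This defines the second layer, the listed pairs, and an extension of $P_1$.

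Let $C$ consist of the members of $\mathcal E$ that have the same signs as that extension and have $\xi\in B$. The signs are locally constant on $\mathcal E$ and $B$ is compact, so $C$ is closed in $\mathcal E$. By lemma 5, no member of $C$ has $\xi$ on the boundary sphere. Since $\xi$ is a continuous function of the distribution wherever $p$ is positive, $C$ is also open in $\mathcal E$. ∎

## Appendix B. Proof of Theorem 1

### B.1 Topological and Statistical Preliminaries

**Lemma 7.** *If a polynomial in the probabilities does not vanish identically on $M(K)$, its zero set is nowhere dense in $M(K)$. In particular, the faithful distributions are open and dense in $M(K)$.*

*Proof.* Take a network generating any given member of $M(K)$, and another on which the polynomial is nonzero. Enlarge their hidden ranges so that they agree. Along the segment joining the two sets of tables, the polynomial has finitely many zeros. So its zero set, which is closed, has empty interior.

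Each conditional independence statement is a finite set of polynomial equations, and each statement outside $\mathcal I(K)$ fails somewhere in $M(K)$. The second claim follows. ∎

Call a map $f$ from distributions to hypotheses a **good assignment** if

- (i) $P\in M_{f(P)}$ for every $P$;
- (ii) $f^{-1}(h)$ is open in $M_h$ for every $h$;
- (iii) for every graph $K$, we have $f=\mathcal I(K)$ on a dense subset of $M(K)$.

**Lemma 8.** *For every good assignment $f$, some optimal method converges to $f(P)$ at every $P$.*

*Proof.* Let $F_{h,m}$ consist of the points of $M_h$ at distance at least $1/m$ from $M_h\setminus f^{-1}(h)$. For each $m$, these are finitely many disjoint compact sets.

Fix $\varepsilon_n\to0$ with $n\varepsilon_n^2\to\infty$. Let $m(n)\to\infty$ so slowly that the sets $F_{h,m(n)}$ are more than $2\varepsilon_n$ apart for large $n$. The method outputs a hypothesis whose set is nearest to the empirical distribution. Let $v$ be the number of joint values of $\mathcal V$. For $P\in F_{h,m(n)}$ and large $n$, Hoeffding's inequality and a union bound show that the probability of not outputting $h$ is at most
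$$2^v e^{-2n\varepsilon_n^2}.\tag{6}$$

By (ii), each point of $f^{-1}(h)$ has a neighborhood in $M_h$ that lies in $F_{h,m}$ for all large $m$. This proves convergence to $f$, and $(c)$. By (ii) and (iii), the domain is open and dense, which proves $(a)$.

By (i), each $P$ occurs in some state of the domain. Any method whose domain includes this one must therefore converge to $f(P)$ at every $P$, and so it has the same domain. This proves $(b)$. ∎

**Proof of clause 1.** We follow Lin and Zhang's construction. Order the hypotheses so that $h$ precedes $h'$ whenever $h\supsetneq h'$. Let $f_0(P)$ be the first $h$ with $P\in M_h$. There is one, since a complete graph generates every distribution.

Condition (i) is immediate. Condition (ii) holds because the earlier sets $M_h$ are closed. If $(K,P)$ is faithful, every $h$ with $P\in M_h$ satisfies $h\subseteq\mathcal I(P)=\mathcal I(K)$, so $f_0(P)=\mathcal I(K)$. Lemma 7 gives (iii), and lemma 8 gives the method. ∎

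### B.2 Graphical Preliminaries

The tangency lemma concerns the single graph $R$. The next lemma extends its reach to all the graphs that matter.

**Lemma 9.** *Let $K$ be a graph on the nine variables with $\mathcal I(R)\subseteq\mathcal I(K)\subseteq\mathcal I(G)$. If $K$ does not entail both statements in (1), then $K$ has the arrow $Y\to X$, and $M(K)\subseteq M(R)$.*

*Proof.* Two variables are marginally d-separated exactly when they have no common ancestor. Since $\mathcal I(R)\subseteq\mathcal I(K)$, no setting has a common ancestor with a variable of another wing. Since $\mathcal I(K)\subseteq\mathcal I(G)$, each of the other six variables has a common ancestor with its own setting, and one with some variable of another wing. It follows that:

- no arrow joins two wings;
- no setting has an observed parent;
- no hidden parent of a setting has a child outside that setting's wing.

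We also know that $K$ entails the following statements of $\mathcal I(R)$:
$$A'\perp\!\!\!\perp D\mid(U,A),\qquad A\perp\!\!\!\perp D'\mid(U',A'),\qquad X\perp\!\!\!\perp(A,A')\mid(W,Y).\tag{7}$$

The variables $A,A'$ have a common ancestor, which must be hidden. Its directed paths to them avoid the settings, and by (7) they avoid $D,D'$. So it is a parent of both.

The first statement in (7) now excludes three things: the arrow $D\to A$; a hidden parent shared by $D$ with $A$ or $A'$; and $U$ sharing hidden parents with both $A$ and $D$. Each would open a path from $A'$ to $D$ given $(U,A)$. The second statement gives the symmetric exclusions. By the third, $X$ shares no hidden parent with $A$ or $A'$.

Suppose that $Y$ shares none with them either. Take the moral graph of the ancestors of the variables in the first statement of (1); this ancestral set omits $D'$. Delete $U,A,W$. What remains connected to $\{U',A'\}$ consists of hidden parents of $U'$, $A'$, $A$, and possibly $U$. By the exclusions above, none of the ones reached is a parent of $X$, $Y$, or $D$. So $K$ entails that statement, and by symmetry the other one, contrary to hypothesis.

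Hence $Y$ shares a hidden parent with $A$ or $A'$. The third statement in (7) then excludes the arrow $X\to Y$, a hidden parent shared by $X$ and $Y$, and $W$ sharing hidden parents with both. But $X$ and $Y$ are d-connected given $W$, as they are in $G$. So $K$ has $Y\to X$.

Every arrow of $K$ between observed variables is thus an arrow of $R$. The hidden parents of a setting have between them at most one other child. Conditional on the setting they act as private noise for that child, and they can be absorbed into its table. The children of any other hidden variable lie within $\{A,A',Y\}$, $\{Y,D,D'\}$, or $\{X,D,D'\}$. So $M(K)\subseteq M(R)$. ∎

### B.3 Construction of the Faithful State

We first embed $P_0$ in a family of distributions. Run two independent systems. One is the network for $P_0$ from section 6.2. The other is an arbitrary network on $R_0$ with binary hidden variables. Give the three settings arbitrary independent laws. A wing follows the first system when its setting is ordinary, and the second when its setting is spare. Finally, replace each of $D,D'$, independently and with probability $\varepsilon$, by a uniformly random value.

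This family is the image of a convex set of parameters under a polynomial map. It has three properties.

1. *It lies in $M(R)\cap M(G)$.* The first system has versions on $R$ and on $G$ with the same distribution given the settings. The second runs on $R$ because $R_0$ is a subgraph. It runs on $G$ because a common hidden parent, carrying the noise of $Y$, lets $X$ recompute $Y$. The last step alters only childless variables.
2. *It contains $P_0$, and its members with interior parameters are strictly positive.* In the first system, each value of $(A,A')$ has probability $1/8$ or $3/8$ given the settings, and $(Y,X)$ is uniform and independent of $(A,A')$. Interior parameters make the second system positive. The last step gives $(D,D')$ full conditional support.
3. *It contains a copy of every binary network on $R_0$.* Put all the mass of the settings on their spare values, and take $\varepsilon=0$.

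Choose a strictly positive member $P_1$ of the family in the neighborhood $O$ of lemma 3. Apply lemma 6 to $P_1$ and $O$, and let $\mathcal V$ consist of the nine old variables and the new ones. Write $G^+,R^+,R_0^+$ for the enlarged graphs.

The three enlarged graphs agree on every statement that involves a new variable, because in the relevant moral graph the nine old variables form a clique. So
$$\mathcal I(R^+)\subseteq\mathcal I(R_0^+)=\mathcal I(G^+).$$

Enlarge the family by allowing arbitrary tables for the new variables. The parameters that map into $C$ form a nonempty relatively open set. By property 3, each statement outside $\mathcal I(G^+)$ fails somewhere in the family. A nonzero polynomial on a convex set is nonzero on an open dense subset. So we can choose
$$P\in C\cap M(G^+)\cap M(R^+),\quad\text{strictly positive, with }\mathcal I(P)=\mathcal I(G^+).$$
The state $(G^+,P)$ is faithful, and in it neither of $X,Y$ is an ancestor of the other.

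### B.4 Construction of the Learning Method

Let $\mathcal L$ be the set of hypotheses $h$ with $\mathcal I(R^+)\subseteq h\subseteq\mathcal I(G^+)$ that do not contain both statements in (1). It contains $\mathcal I(R^+)$ but not $\mathcal I(G^+)$. Put
$$M_{\mathcal L}=\bigcup_{h\in\mathcal L}M_h,\qquad\Omega=\{Q: Q\notin M_h\text{ for all }h\not\subseteq\mathcal I(G^+)\},\qquad\Theta=\Omega\cap M_{\mathcal L}\cap C.$$
The set $M_{\mathcal L}$ is closed and $\Omega$ is open.

We claim that $\Omega\cap M_{\mathcal L}\subseteq\mathcal E$. Each $Q\in M_{\mathcal L}$ satisfies $\mathcal I(R^+)$, so it is an extension. Suppose that a listed pair has zero covariance under $Q$. Being binary, the two variables are independent. So $Q$ is generated by a graph in which they are nonadjacent roots and all other pairs are adjacent. That graph entails their independence, whereas in $G^+$ they have a common ancestor. Hence $Q\notin\Omega$, which proves the claim.

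By lemma 6, $\Theta$ is therefore open and closed in $\Omega\cap M_{\mathcal L}$. So *$\Theta$ is closed in $\Omega$ and open in $M_{\mathcal L}$.*

Order the hypotheses as in the proof of clause 1, placing first all those not contained in $\mathcal I(G^+)$. The two requirements are compatible. Define
$$f(Q)=\begin{cases}\text{the first }h\in\mathcal L\text{ with }Q\in M_h&\text{if }Q\in\Theta,\\ f_0(Q)&\text{otherwise.}\end{cases}$$
We check that $f$ is a good assignment. Condition (i) is immediate.

For (ii), let $h=f(Q)$. There are three cases.

- If $Q\notin\Omega$, then $h\not\subseteq\mathcal I(G^+)$. So $M_h$ is disjoint from $\Theta$, and $f=f_0$ on $M_h$.
- If $Q\in\Omega\setminus\Theta$, then $f=f_0$ near $Q$, because $\Omega\setminus\Theta$ is open.
- If $Q\in\Theta$, then all nearby points of $M_h$ lie in $\Theta$. They also avoid the closed sets of the earlier members of $\mathcal L$.

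In each case $f=h$ on a neighborhood of $Q$ in $M_h$.

For (iii), fix a graph $K$. Consider the distributions $Q\in M(K)$ that are faithful to $K$ and strictly positive, and have $s(Q)\ne0$. After clearing denominators, the last condition is the nonvanishing of a polynomial that is nonzero at the uniform distribution. So these distributions are dense in $M(K)$ by lemma 7. We show that $f(Q)=\mathcal I(K)$ for each of them.

If $Q\notin\Theta$, this was shown for $f_0$. Suppose that $Q\in\Theta$. Every hypothesis compatible with $Q$ is contained in $\mathcal I(K)$, and $Q\in\Omega$. So
$$\mathcal I(R^+)\subseteq\mathcal I(K)\subseteq\mathcal I(G^+).$$
Take a graph that generates $Q$ and whose hypothesis is in $\mathcal L$, and project it onto the nine old variables. By lemma 9, the marginal of $Q$ lies in $M(R)$. It also lies in $O$, because $Q\in C$. Since $s(Q)\ne0$, lemma 3 shows that $Q$ violates (1). Hence $\mathcal I(K)\in\mathcal L$. As the largest hypothesis compatible with $Q$, it comes first, and $f(Q)=\mathcal I(K)$.

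By lemma 8, some optimal method converges to $f$ everywhere. The distribution $P$ of section B.3 is faithful to $G^+$, so it lies in $\Omega$. It also lies in $C\cap M(R^+)$, and hence in $\Theta$. Thus $f(P)\in\mathcal L$, and this hypothesis is false in the state $(G^+,P)$. By lemma 9 and projection, $Y$ is an ancestor of $X$ in every graph of which it is true. This proves clause 2. ∎

## Appendix C. Proof of Theorem 2

**Clause 1.** In lemma 8, take $\varepsilon_n=\max\{\sqrt{r_n/n},\,n^{-1/4}\}$. The bound (6) is then at most $2^ve^{-\sqrt n}e^{-r_n}$.

**Clause 2.** Let $P$ be the distribution of such a state and $p_n$ the error probability there. Apply $(a)$ to a complete graph. This gives distributions $Q$, arbitrarily close to $P$, at which the method converges to the hypothesis of that graph. Let $q_n\to1$ be the probability of that output under $Q$. Under $P$ the same output is an error, so the data processing inequality gives
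$$n\,\mathrm{KL}(Q\|P)\ge q_n\log(1/p_n)-\log2.$$
Since $P$ is strictly positive, $\mathrm{KL}(Q\|P)$ can be made arbitrarily small. Hence $n^{-1}\log(1/p_n)\to0$.

**Clause 3.** The states with strictly positive distributions form an open subspace, so $(a)$ and $(c)$ persist on it. The proof of $(b)$ in lemma 8 applies unchanged, and the state of section B.3 belongs to the subspace.

**Clause 4.** Suppose that an optimal method converged to the truth in no state with distribution $P$. Modify it to output the hypothesis of a complete graph whenever the empirical distribution is within $n^{-1/4}$ of $P$. This changes its limiting behavior only at $P$ and enlarges its domain, against $(b)$. So the method converges at $P$ to some $h$ with $P\in M_h$, and $h\subseteq\mathcal I(P)=\mathcal I(K)$.

The set $M_h$ is a finite union of closed models. So, by $(c)$, the method converges to $h$ on a neighborhood of $P$ in $M_h$. If $h$ is false, then by $(a)$ that neighborhood contains no nonempty open subset of $M(K)$. Thus $P$ is a boundary point of $M_h\cap M(K)$ in $M(K)$.

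Finally, if $h$ were true of a graph without hidden variables, then $M_h$ would contain every distribution satisfying $h$. It would then contain all of $M(K)$, and there would be no such boundary point. ∎
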